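# A Tight Tradeoff Between Rounds and Approximation for Distributed Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random cut is a $1/2$-approximation for Max-Cut and needs no communication. Censor-Hillel, Levy and Shachnai reached $1-\varepsilon$ in $O(\log n/\varepsilon)$ rounds, and asked what a bounded number of rounds can achieve. We prove that, for every $T\ge1$, no randomized $T$-round LOCAL algorithm has an expected ratio above $1/2+O(n^{-1/(2T)})$, even on bipartite graphs. We match this bound in the CONGEST model, on bipartite graphs for every $T\le\log n$, and on general graphs for every constant $T$.

We also find the leading constant for algorithms that must cut *each* edge of a bipartite graph with a given probability. When $T\to\infty$ and $T=o(\log n)$, the best such probability in the LOCAL model is $1/2+(2/\pi+o(1))\,n^{-1/(2T)}$. The hard instance is a Cartesian product of many high-degree trees, on which we show that rounding a Gaussian process is asymptotically optimal.

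## 1 Introduction

In distributed Max-Cut, each vertex of a network chooses one of two sides, and the goal is to separate the endpoints of as many edges as possible. Independent coin flips give an expected approximation ratio of $1/2$. Censor-Hillel, Levy and Shachnai [6] obtained the ratio $1-\varepsilon$ in $O(\log n/\varepsilon)$ rounds, for general graphs in the LOCAL model and for bipartite graphs in the CONGEST model. Chang and Li [7] proved that this running time is optimal for sufficiently small $\varepsilon$.

These results describe the two ends of a tradeoff. The question that motivates [6] concerns the range between them: how far above $1/2$ can one get with a bounded number of rounds? We call the excess over $1/2$ the *advantage*. We show that the optimal advantage for any constant number $T$ of rounds is $\Theta(n^{-1/(2T)})$.

### 1.1 The Challenge

The standard lower bound uses a $d$-regular graph that looks like a tree to the algorithm, where the advantage is $O(1/\sqrt d)$. To reach $n^{-1/(2T)}$ in this way, one needs girth $2T+2$ and degree $\Omega(n^{1/T})$. The existence of such graphs is Erdős's girth conjecture, which is known only for $T\in\{1,2,3,5\}$. For general $T$, the available graphs [16, 17] have degree about $n^{2/(3T)}$ and give a bound of about $n^{-1/(3T)}$.

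On the algorithmic side, clustering for $T$ rounds is only guaranteed to keep about an $n^{-1/T}$ fraction of the edges inside clusters. This is the square of the advantage we want. On general graphs, there is also no time to gather a cluster and solve it, since even one extra round changes the exponent.

For the leading constant, tree-like graphs are not expected to be the hardest instances at all. Gaussian rounding has advantage about $(2/\pi)/\sqrt d$ on them, but nonlinear algorithms do better, under a standard assumption on the Parisi formula [10]. We need a graph on which nonlinear processing does not help.

### 1.2 Our Contribution

Our first lower bound replaces girth by the spectral radius of a ball. In a Ramanujan graph, this radius stays $O(\sqrt d)$ until $d^T$ is as large as $n$, long after cycles have become visible.

Our CONGEST algorithms combine clustering with a greedy response to the neighboring clusters. A vertex that sees about $n^{1/T}$ independently signed clusters gains the inverse square root of that number. Together with the lower bound, this determines round complexities exactly. For example, the ratio $1/2+n^{-1/15}$ on general graphs takes exactly eight rounds, for large $n$.

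Our second lower bound is the main technical result. On a product of $k$ trees of degree $D\to\infty$, every algorithm of finite radius has advantage at most $(2/\pi+1/(2k)+o(1))/\sqrt D$. This gives the sharp constant $2/\pi$ for per-edge guarantees on bipartite graphs. It also gives that constant for the ordinary ratio when $n$ bounds the size of a ball instead of the whole graph. For the ordinary ratio on $n$-vertex bipartite graphs, we only place the constant between $2/\pi$ and $1$. These statements about constants assume $T\to\infty$ and $T=o(\log n)$.

**Table 1.** The advantage achievable in $T$ rounds.

| Rounds | Model | Graphs | Guarantee | Advantage | Theorem |
|---|---|---|---|---|---|
| $T\ge1$ | LOCAL | bipartite | ratio | $O(n^{-1/(2T)})$ | 3.3 |
| $1\le T\le\log n$ | CONGEST | bipartite | ratio | $\ge n^{-1/(2T)}/64$ | 4.2 |
| constant $T\ge1$ | CONGEST | any | ratio | $\Omega(n^{-1/(2T)})$ | 4.5 |
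| $1\ll T\ll\log n$ | LOCAL | bipartite | per edge | $(2/\pi+o(1))\,n^{-1/(2T)}$ | 5.6 |

### 1.3 Background and Related Work

On triangle-free $d$-regular graphs, one round gives advantage $\Omega(1/\sqrt d)$ [23, 14]. At large girth and degree, Lyons [18] obtained the constant $2/\pi$ by rounding the Gaussian waves of [8]; see also [24]. El Alaoui, Montanari and Sellke [10] raised it to the Parisi constant $0.763\ldots$ under the no-overlap-gap assumption, matching the maximum cut of random regular graphs [9]. Deterministic algorithms with ratios below $1/2$ are studied in [15, 4], and lower bounds based on high-girth graphs with small cuts appear in [3, 7].

Several of our ingredients are known. Lemma 3.1 is a finite form of the spectral bound for factors of i.i.d. processes [19, 1]. Section 4.1 uses the random shifts of [20] in the capped form of [12], a counting argument from spanner constructions [11, 12], and a final round in the spirit of Shearer [23]. Exponential clocks are a standard tool for correlated sampling (see, e.g., [5]). Section 5.1 applies the Gaussian algorithm of [18, 24], with the rounding of [13], to arbitrary bipartite graphs. Brownian labels were used in [21] to construct factors on trees; we use them to prove a lower bound.

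## 2 Preliminaries

A cut of $G=(V,E)$ is a vector $f\in\{\pm1\}^V$. An algorithm has *ratio* $\alpha$ on a class of graphs if its expected cut size is at least $\alpha$ times the optimum on every input from the class. It has *per-edge guarantee* $\alpha$ if every edge is cut with probability at least $\alpha$. We write $B_T(v)$ for the set of vertices within distance $T$ of $v$.

**Model:** A vertex initially knows $n$, its degree, and its unique identifier in $\{1,\dots,n^3\}$. Its incident edges have port numbers, and it has private random bits. Communication proceeds in synchronous rounds. Messages are unbounded in LOCAL and have $O(\log n)$ bits in CONGEST. Graphs need not be connected, so smaller instances can be padded with isolated vertices. Knowing the neighbors' identifiers in advance saves at most one round, so in that variant our lower bounds hold with $T+1$ in place of $T$.

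**Random labels:** In the lower bounds, each vertex receives an independent *label*, consisting of a uniform identifier, a uniform port numbering, and its random bits. A vertex that sees a repeated identifier outputs $1$. The output $f_v$ is then a function of the labels in $B_T(v)$, and the law of $f$ is invariant under automorphisms.

All identifiers are distinct with probability at least $1-1/n$, so random labels weaken either type of guarantee by at most $1/n$. Our lower bounds also allow shared randomness, because they hold for each value of the shared string.

## 3 An Expansion-Based Lower Bound

The label of $w$ affects only the outputs in $B_T(w)$. We use this to split the correlation between neighbors into contributions that are each supported on one ball.

**Lemma 3.1.** *Let $G$ be $d$-regular and vertex-transitive, and suppose that each ball $B_T(w)$ induces a subgraph of spectral radius at most $\lambda$. With random labels, a $T$-round algorithm cuts an expected fraction of at most $1/2+\lambda/(2d)$ of the edges.*

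*Proof.* All outputs have the same mean $\mu$. Reveal the labels in a fixed order, and let $\Delta_w(v)$ be the change in the conditional expectation of $f_v$ when the label of $w$ is revealed. By independence, the vector $\Delta_w$ is supported on $B_T(w)$. Let $A$ be the adjacency matrix. Martingale differences are orthogonal, so
$$\mathbb E[f^\top Af]=d|V|\mu^2+\sum_w\mathbb E[\Delta_w^\top A\Delta_w]\ge-\lambda\sum_w\mathbb E\|\Delta_w\|^2\ge-\lambda|V|.$$
The fraction of edges cut is $1/2-f^\top Af/(2d|V|)$. ∎

**Lemma 3.2.** *Let $G$ be a $d$-regular bipartite graph with $N$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt d$. Then each ball of radius $T$ induces a subgraph of spectral radius at most $\sqrt d\,(2+d^T/N)$.*

*Proof.* The two sides of $B_T(w)$ consist of the endpoints of walks from $w$ of lengths exactly $T$ and $T-1$. Their sizes are at most $d^T$ and $d^{T-1}$. The biadjacency matrix is the sum of the constant matrix with entries $d/N$ and a matrix of norm at most $2\sqrt d$. Its restriction to the ball therefore has norm at most $(d/N)\,d^{T-1/2}+2\sqrt d$. ∎

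**Theorem 3.3.** *There is an absolute constant $C$ such that, for all $n$ and $T\ge1$, every $T$-round LOCAL algorithm has ratio at most $1/2+Cn^{-1/(2T)}$ on $n$-vertex bipartite graphs. If $T\to\infty$ and $T=o(\log n)$, then $C$ can be replaced by $1+o(1)$.*

*Proof.* Put $b=n^{1/T}$. The claim is trivial for bounded $b$, so let $b\to\infty$. On a vertex-transitive graph as in Lemma 3.2 with $2N\le n$, the two lemmas bound the ratio by
$$\frac12+\frac1{\sqrt d}\Big(1+\frac{d^T}{2N}\Big)+\frac1n.\tag{1}$$
For $T=1$, take the complete bipartite graph with $d=N=\lfloor n/2\rfloor$.

For $T\ge2$, we use the graphs of Lubotzky, Phillips and Sarnak [17]. For distinct primes $p,q\equiv1\pmod4$ with $q>2\sqrt p$, they give a $(p+1)$-regular bipartite Cayley graph with $N=q(q^2-1)/2$ and second singular value at most $2\sqrt p$. When $p$ is a square modulo $q$, this is the bipartite double cover of their graph.

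Take the largest such prime $q\le n^{1/3}$, and the largest such prime $p\ne q$ with $d=p+1\le bT^{-1/T}$. The prime number theorem for arithmetic progressions gives $2N=(1-o(1))n$ and $d=(1-o(1))bT^{-1/T}$. Moreover, $2\sqrt p\le2n^{1/4}<q$ and $d^T\le n/T$. Hence (1) is at most
$$\frac12+(1+o(1))\Big(1+\frac1T\Big)T^{1/(2T)}\,b^{-1/2},$$
which proves both claims. ∎

## 4 Clustering-Based Algorithms

We now match Theorem 3.3 with algorithms that use $T$ rounds and no more.

### 4.1 A Matching Algorithm for Bipartite Graphs

The first $T-1$ rounds build clusters and 2-color each of them, as in [6]. In the last round, a random half of the vertices respond greedily to the other half. Let $p=n^{-1/T}$.

**Algorithm 1: Cluster and Respond**

1. Each vertex $w$ draws a uniform sign $s_w$ and a shift $\delta_w\in\{0,\dots,T-1\}$, where $\Pr[\delta_w\ge j]=p^j$ for $j<T$.
2. The *score* of $w$ at $v$ is $\delta_w-\mathrm{dist}(v,w)-\mathrm{id}(w)/(n^3+1)$. The *center* $c(v)$ is the vertex of highest score at $v$. Centers are found by forwarding the best known candidate, with its score, distance and sign, for $T-1$ rounds.
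3. Each vertex sets $y_v=(-1)^{\mathrm{dist}(v,c(v))}s_{c(v)}$. With probability $1/2$ it becomes *passive*, sends $y_v$ in round $T$, and outputs $y_v$.
4. Every other vertex outputs the minority value among its passive neighbors, breaking ties by a fair coin.

The scores at a vertex are distinct, and its own score exceeds $-1$. Thus $\mathrm{dist}(v,c(v))\le T-1$. All vertices on a shortest path from $c(v)$ to $v$ have the same center, so Step 2 is correct.

Let $b(v)$ be the highest score at $v$. Let $K_v$ count the vertices whose score at $v$ is at least $b(v)-1$.

**Lemma 4.1.** *$\mathbb E K_v\le2/p$.*

*Proof.* Fix $w$ and condition on all other shifts. Let $j$ be the least value of $\delta_w$ for which $w$ is counted, if there is one. If $j\le T-2$, then $\delta_w\ge j+1$ makes $w$ the center, so $w$ is counted with probability at most $\Pr[c(v)=w]/p$. Otherwise, it is counted with probability at most $p^{T-1}=1/(np)$. Add the two bounds and sum over $w$. ∎

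**Theorem 4.2.** *For $1\le T\le\log n$, Algorithm 1 runs in $T$ CONGEST rounds and has ratio at least $1/2+n^{-1/(2T)}/64$ on bipartite graphs.*

*Proof.* Let $\sigma\in\{\pm1\}^V$ be a proper 2-coloring, and condition on the shifts and the passive set. Each $\sigma_vf_v$ is a mean-zero, nondecreasing function of the independent signs $\sigma_ws_w$ and the suitably signed tie-breaking coins. By Harris's inequality these functions are nonnegatively correlated. Every edge is therefore cut with probability at least $1/2$.

A non-passive vertex $v$ cuts half of its edges to passive neighbors, plus $\frac12|\sum_uy_u|$, where the sum is over those neighbors. Let $n_{v,w}$ be the number of neighbors of $v$ with center $w$. Apply Khintchine's inequality, with constant $1/\sqrt2$, to the signs, and then Jensen's inequality to the passive set. The expected cut is at least
$$\frac{|E|}2+\frac1{8\sqrt2}\sum_v\mathbb E\Big(\sum_wn_{v,w}^2\Big)^{1/2}.\tag{2}$$

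Call an edge *good* if both endpoints have $K\le8/p$. By Lemma 4.1 and Markov's inequality, each edge is good with probability at least $1/2$. Charge a good edge $uv$ to an endpoint $v$ with $b(v)\le b(u)$. Then $c(u)$ has score at least $b(v)-1$ at $v$, so the edges charged to $v$ lead to at most $8/p$ clusters. By Cauchy–Schwarz, the sum in (2) is at least $\sqrt{p/8}\cdot|E|/2$. ∎

### 4.2 A Matching Algorithm for General Graphs

If the maximum cut misses many edges, a random cut already has ratio well above $1/2$. The difficult graphs are therefore the nearly bipartite ones. In such graphs, most shortest paths may pass through a few uncut edges, which makes their parity useless. We grow clusters along random walks instead, and correlate the walks so that they tend to merge.

Let $\rho=(4n)^{-1/T}$ and $\delta=\sqrt{\rho/\ln(4T)}$. Isolated vertices are ignored.

**Algorithm 2: Random-Walk Clustering**

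1. Each vertex $w$ creates a token containing its identifier, independent clocks $e_{t,w}\sim\mathrm{Exp}(1)$, and independent standard Gaussians $g_{t,w}$, for $0\le t<T$. Initially, $\ell_0(v)=v$.
2. In round $t+1$, each vertex $u$ sends the token of $\ell_t(u)$. Let $q_t^v(w)$ be the fraction of the neighbors of $v$ that sent the token of $w$. Vertex $v$ sets
$$\ell_{t+1}(v)=\arg\min_w\frac{e_{t,w}}{q_t^v(w)},\qquad a_t^v(w)=\min\Big\{\frac{q_t^v(w)}\delta,\ \delta\Big\}.$$
3. Vertex $v$ outputs the sign of
$$X_v=\frac1{2T}\sum_{t<T}\Big(g_{t,\ell_t(v)}-\sum_wa_t^v(w)g_{t,w}\Big)+g'_v.$$
Here $g'_v$ is a private centered Gaussian, scaled so that $X_v$ has variance $1$ given the clocks.

The scaling is possible because $\sum_wa_t^v(w)^2\le\sum_wq_t^v(w)=1$.

The clocks with indices below $t$ determine $\ell_t$ and $q_t$. Given these clocks, $\ell_{t+1}(v)$ has law $q_t^v$, and the minimum $M_t^v=\min_we_{t,w}/q_t^v(w)$ has law $\mathrm{Exp}(1)$.

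Given all the clocks, the covariance of $X_u$ and $X_v$ is $(\mathrm{Loss}_{uv}-\mathrm{Gain}_{uv})/(4T^2)$, where
$$\mathrm{Gain}_{uv}=\sum_t\big(a_t^v(\ell_t(u))+a_t^u(\ell_t(v))\big),$$
$$\mathrm{Loss}_{uv}=\sum_t\Big(\mathbf 1[\ell_t(u)=\ell_t(v)]+\sum_wa_t^u(w)a_t^v(w)\Big).$$
In the rest of this section, $(u,v)$ is a uniformly random ordered edge.

**Lemma 4.3.** *$\mathbb E\,\mathrm{Gain}_{uv}\ge\delta$.*

*Proof.* We trace a token backwards. Choose $v_T$ with probability proportional to its degree, and let $w=\ell_T(v_T)$. For $t=T-1,\dots,0$, choose $v_t$ uniformly among the neighbors of $v_{t+1}$ with $\ell_t(v_t)=w$.

Suppose that $v_{t+1}$ is distributed proportionally to degree and is independent of the clocks with indices at most $t$. Given $v_{t+1}$ and the clocks below $t$, the token $\ell_{t+1}(v_{t+1})$ has law $q_t^{v_{t+1}}$, so $v_t$ is a uniform neighbor. By downward induction, each $(v_t,v_{t+1})$ is a uniform ordered edge, independent of the clocks below $t$. Also, each $M_t^{v_{t+1}}$ has law $\mathrm{Exp}(1)$.

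The probability that some token has all its clocks at most $\rho$ is at most $n\rho^T=1/4$. The probability that some $M_t^{v_{t+1}}$ exceeds $\ln(4T)$ is at most $1/4$. Outside these events, some $t$ satisfies
$$q_t^{v_{t+1}}(w)=e_{t,w}/M_t^{v_{t+1}}\ge\delta^2.$$
Hence $\sum_t\Pr[a_t^v(\ell_t(u))=\delta]\ge1/2$. The same holds with $u$ and $v$ exchanged. ∎

**Lemma 4.4.** *If the maximum cut has $(1-\eta)|E|$ edges, then $\mathbb E\,\mathrm{Loss}_{uv}\le4T^2\eta$.*

*Proof.* Let $\sigma$ be a maximum cut. Call $w$ *wrong* for $v$ at time $t$ if $\sigma_w\ne(-1)^t\sigma_v$. Let $\epsilon_t$ be the probability that $\ell_t(v)$ is wrong for $v$ at time $t$. Then $\epsilon_0=0$. Since $\ell_{t+1}(v)$ is distributed as the token of a uniform neighbor, $\epsilon_{t+1}\le\epsilon_t+\eta$.

If $\sigma$ cuts $uv$, then at any time every $w$ is wrong for one of the two endpoints. Thus $\Pr[\ell_t(u)=\ell_t(v)]\le\eta+2\epsilon_t$. For the same reason,
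$$\mathbb E\sum_wa_t^u(w)a_t^v(w)\le\mathbb E\sum_w\min\{q_t^u(w),q_t^v(w)\}\le\eta+2\epsilon_{t+1}.$$
Summing over $t$ gives at most $2T(T+1)\eta$. ∎

**Theorem 4.5.** *For $1\le T\le\log n$, Algorithm 2 has ratio $1/2+\Omega(T^{-3}n^{-1/(2T)})$ on all graphs. It uses $T$ rounds and messages of $O(T\log n)$ bits.*

*Proof.* The signs of standard Gaussians with covariance $c$ have correlation $\frac2\pi\arcsin c$. This is at most $c$ when $c\ge0$, and at most $\frac2\pi c$ when $c\le0$. Both Gain and Loss are nonnegative, so
$$\mathbb E[f_uf_v]\le\frac{\mathbb E\,\mathrm{Loss}_{uv}-\frac2\pi\mathbb E\,\mathrm{Gain}_{uv}}{4T^2}\le\eta-\frac\delta{2\pi T^2}.$$
The expected fraction of edges cut is at least $\frac{1-\eta}2+\frac\delta{4\pi T^2}$, which gives the ratio.

Each comparison in Step 2 involves two conditionally independent variables with densities at most $1$, and each $X_v$ is standard Gaussian. Rounding every transmitted number to $O(\log n)$ bits therefore changes the output with probability at most $n^{-K}$, for any desired constant $K$. ∎

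Theorems 3.3 and 4.5 give exact round complexities.

**Corollary 4.6.** *Fix $0<c<1/2$ such that $1/(2c)$ is not an integer. For large $n$, achieving ratio $1/2+n^{-c}$ on general graphs takes exactly $\lceil1/(2c)\rceil$ rounds, in both LOCAL and CONGEST.*

## 5 The Sharp Constant in the LOCAL Model

We first give an algorithm with constant $2/\pi$. We then prove that products of trees allow nothing better.

### 5.1 A Gaussian Algorithm for Bipartite Graphs

**Algorithm 3: Gaussian Rounding**

1. Each vertex $w$ draws a standard Gaussian $g_w$ and floods it to distance $T$.
2. Let $\theta=(Tn)^{-1/(2T)}$. Put $x_v(w)=(-\theta)^{\mathrm{dist}(v,w)}$ for $w\in B_T(v)$, and $x_v(w)=0$ otherwise. Vertex $v$ outputs the sign of $\sum_wx_v(w)g_w$.

**Lemma 5.1.** *Suppose that $G$ is bipartite and every ball of radius $T$ has at most $n$ vertices. Then Algorithm 3 cuts each edge with probability at least $\frac12+\frac2\pi\big(1-\frac1T\big)\frac\theta{1+\theta^2}$.*

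*Proof.* Fix an edge $uv$. The distances from any $w$ in its component to $u$ and to $v$ differ by exactly one. If both are at most $T$, then
$$-x_u(w)x_v(w)=\frac\theta{1+\theta^2}\big(x_u(w)^2+x_v(w)^2\big).$$
The other vertices contribute at most $2n\theta^{2T}=2/T$ to $\|x_u\|^2+\|x_v\|^2$, and this sum is at least $2$. Hence
$$-\langle x_u,x_v\rangle\ge\Big(1-\frac1T\Big)\frac{2\theta}{1+\theta^2}\|x_u\|\|x_v\|.$$
Gaussians with correlation $-c\le0$ have opposite signs with probability $\frac12+\frac1\pi\arcsin c\ge\frac12+\frac c\pi$. ∎

### 5.2 A Lower Bound on Products of Trees

Let $\Gamma$ be the Cartesian product of $k$ infinite $D$-regular trees. Throughout this subsection, $k$ is fixed and $D\to\infty$. All estimates are uniform in the radius of the algorithm. We put $\kappa=\sqrt{2/\pi}$.

An edge has *direction* $i$ if it changes coordinate $i$. Let $N_i(v)$ be the set of neighbors of $v$ in direction $i$, and let $P_i$ be the operator that averages over $N_i(v)$. The graph $\Gamma$ is a Cayley graph of $(\mathbb Z_2^{*D})^k$, with identity $o$, and translations preserve directions.

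We encode the label of each vertex $w$ in an independent Brownian motion $W_w$ on $[0,1]$. A family $X=(X_v)$ is *local* if $X_o$ depends on finitely many of these motions and each $X_v$ is its translate. We omit the subscript $o$ inside expectations. Translation invariance gives the *mass transport* identity $\sum_u\mathbb EF(o,u)=\sum_u\mathbb EF(u,o)$ for translation-equivariant $F$.

**Tools from stochastic calculus:** We use the following standard facts [22]. By Itô's representation theorem, a square-integrable local family has the form $X=\mathbb EX+I(\xi)$, where
$$I(\xi)_v=\sum_w\int_0^1\xi_v(w,t)\,dW_w(t).$$
Here the sum is finite and $\xi$ is a local family of predictable processes. We call such a $\xi$ a *field*.

We view $\xi_v$ as a random element of $L^2(V\times[0,1])$. Thus $\|\xi_v\|^2$ is a random variable, namely the quadratic variation of $I(\xi)_v$. We write $\|\xi\|_p=(\mathbb E\|\xi_o\|^p)^{1/p}$, and $|\xi|$ for the entrywise absolute value.

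Itô's isometry states that $\mathbb E[I(\xi)I(\zeta)]=\mathbb E\langle\xi,\zeta\rangle$. By the Burkholder–Davis–Gundy (BDG) inequalities, $\|\xi\|_p$ is comparable to the $L^p$ norm of $I(\xi)$ for each fixed $p>1$, and $\mathbb E|I(\xi)|=O(\|\xi\|_1)$.

Call $\xi$ *steady* if $\mathbb E\big|\|\xi_o\|^2-\|\xi\|_2^2\big|\to0$. If $\xi$ is steady and $\|\xi\|_2\le1$, the martingale central limit theorem gives
$$\mathbb E|I(\xi)|=\kappa\|\xi\|_2+o(1).\tag{3}$$

Finally, we use the matrix Freedman inequality for continuous martingales [2]. Let $M=\sum_w\int_0^1A_w\,dW_w$, with predictable square-integrable $D\times D$ matrices $A_w$. Let $\Sigma$ be the larger of the operator norms of $\sum_w\int A_w^\top A_w\,dt$ and $\sum_w\int A_wA_w^\top\,dt$. Then
$$\Pr\big[\|M\|_{\rm op}>x,\ \Sigma\le s\big]\le2D\,e^{-x^2/(2s)}.\tag{4}$$

**Splitting the adjacency operator:** For neighbors $u,v$, let $[u\to v]$ be the indicator function of the vertices $w$ that are closer to $v$ than to $u$. These functions have three properties.

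- (a) $[u\to v]+[v\to u]=1$.
- (b) For fixed $v$ and $i$, the functions $[v\to u]$ with $u\in N_i(v)$ have disjoint supports.
- (c) Opposite sides of a 4-cycle, oriented in parallel, have the same indicator.

For a field $\xi$, define
$$(U_i\xi)_v=\frac1{\sqrt D}\sum_{u\in N_i(v)}[v\to u]\,\xi_u,\qquad(U_i^*\xi)_v=\frac1{\sqrt D}\sum_{u\in N_i(v)}[u\to v]\,\xi_u,$$
$$m_i^\xi(v)=\sum_{u\in N_i(v)}\big\|[u\to v]\,\xi_u\big\|^2.$$

**Lemma 5.2.** *The following hold for every field $\xi$.*

1. *$U_i+U_i^*=\sqrt D\,P_i$. The operators $U_i$ and $U_i^*$ are adjoint with respect to $\mathbb E\langle\cdot,\cdot\rangle$. For $i\ne j$, $U_i^*U_j=U_jU_i^*$.*
2. *At every vertex, $\|U_i\xi\|^2=P_i\|\xi\|^2-m_i^\xi/D$ and $\|U_i^*\xi\|^2\le m_i^\xi$.*
3. *$\mathbb E\,m_i^\xi\le\|\xi\|_2^2$, $\ \mathbb E(m_i^\xi)^2\le D\|\xi\|_4^4$, and $\|U_i^*\xi\|_1\le\|\xi\|_1$.*
4. *$U_i$ and $U_i^*$ are contractions for $\|\cdot\|_2$. Every square-integrable local family $X$ satisfies $\mathrm{Var}(P_iX)\le4\,\mathrm{Var}(X)/D$.*
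5. *If $\|\xi\|_4^4=o(D)$, then $U_i\xi$ is steady. If $\|\xi\|_4=O(1)$, then $\mathbb E(P_jm_i^\xi)^2=O(1)$ for all $i,j$.*

*Proof.* The three claims in item 1 follow from (a), mass transport, and (c), respectively. Item 2 follows from (a), (b) and Cauchy–Schwarz.

For item 3, put $t_v=\|[o\to v]\xi_o\|$ for $v\in N_i(o)$. By (b), $\sum_vt_v^2\le\|\xi_o\|^2$. By mass transport, the three quantities are at most $\mathbb E\sum t_v^2$, $D\,\mathbb E\sum t_v^4$ and $D^{-1/2}\,\mathbb E\sum t_v$, respectively. Each of these is bounded as claimed.

Items 2 and 3 give the contraction property. By item 1, $P_i$ then has norm at most $2/\sqrt D$ on fields, and Itô's isometry gives the variance bound.

For item 5, items 2–4 give $\mathrm{Var}\|U_i\xi\|^2\le10\|\xi\|_4^4/D$ and $\mathbb E(P_jm_i^\xi)^2\le\|\xi\|_2^4+4\|\xi\|_4^4$. ∎

From now on, let $f=\mu+I(\xi)$ be a local family with values in $\{\pm1\}$. Then $\|\xi\|_2\le1$, and $\|\xi\|_4=O(1)$ by BDG. We write $m_i=m_i^\xi$ and put
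$$h=\frac1k\sum_iU_i\xi,\qquad Z=I(h)_o,\qquad\sigma=\|h\|_2\le1.$$
By item 1, $\frac1k\sum_i\mathbb E[f\,P_if]=\mu^2+\frac2{\sqrt D}\mathbb E[fZ]$. A uniformly chosen edge at $o$ is therefore cut with probability at most
$$\frac12+\frac{|\mathbb E[fZ]|}{\sqrt D}.\tag{5}$$

The plan is to extract two factors of $\kappa$ from $\mathbb E[fZ]$. The first appears because $Z$ is asymptotically Gaussian. The second is a bound on $\sigma$, which comes from commuting the directions. Rare neighbors with a large influence can push $\sigma$ above $\kappa$. We show that their contribution is asymptotically independent of $Z$, so that they cost as much in the first factor as they gain in the second.

**Lemma 5.3.** *The field $h$ is steady.*

*Proof.* Each $U_i\xi$ is steady by item 5. It remains to show, for $i\ne j$, that $Q_v=\langle(U_i\xi)_v,(U_j\xi)_v\rangle$ satisfies $\mathbb E|Q-\mathbb EQ|\to0$.

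Let $\phi_v$ be $\mathrm{sgn}(Q_v-\mathbb EQ)$ minus its mean. Then $|\phi_v|\le2$ and $\mathbb E|Q-\mathbb EQ|=\mathbb E[\phi Q]$. Write $\phi=I(\varphi)$. By BDG, $\|\varphi\|_4=O(1)$.

*Step 1: reduction to a matrix norm.* For $u\in N_i(v)$ and $u'\in N_j(v)$, let $z$ be the fourth corner of the square through $u,v,u'$. By (c),
$$[v\to u]\,[v\to u']=[u'\to z]\,[u\to z].$$
Let $M_z$ be the $D\times D$ matrix with rows $u'\in N_i(z)$ and columns $u\in N_j(z)$, whose entry is $\phi_v$ at the corner $v$ opposite to $z$. Transporting mass from $v$ to $z$ gives
$$\mathbb E[\phi Q]=\frac1D\,\mathbb E\sum_{u',u}M_z(u',u)\big\langle[u'\to z]\xi_{u'},[u\to z]\xi_u\big\rangle\le\frac1D\,\mathbb E\big[\|M\|_{\rm op}\sqrt{m_im_j}\big].\tag{6}$$

*Step 2: the variance of $M_z$.* Let $r_j(u)$ be the largest eigenvalue of the Gram matrix of $(\varphi_v)_{v\in N_j(u)}$. For a unit vector $(c_v)$, split
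$$\sum_vc_v\varphi_v=\sum_vc_v[u\to v]\varphi_v+\sum_vc_v[v\to u]\varphi_v.$$
The terms of the first sum have disjoint supports, and Cauchy–Schwarz applies to the second. Hence $r_j(u)\le2\max_v\|\varphi_v\|^2+2m_j^\varphi(u)$. With item 3, this gives $\mathbb E\,r_j^2=O(D)$.

The matrix $M_z$ is a stochastic integral. Its two variance matrices in (4) are the sums of the Gram matrices of its rows and of its columns. Therefore $\Sigma\le D\max\{P_ir_j(z),P_jr_i(z)\}$.

Apply (4) with $x=D^{9/10}$ and $s=D^{7/4}$. We get $\|M_z\|_{\rm op}\le D^{9/10}$ outside three events: $\mathcal E_1=\{P_ir_j>D^{3/4}\}$, $\mathcal E_2=\{P_jr_i>D^{3/4}\}$, and an event $\mathcal E_3$ of probability at most $2D\exp(-D^{1/20}/2)$.

*Step 3: bounding (6).* Outside these events, the contribution is at most $D^{-1/10}$. On them, we use $\|M\|_{\rm op}\le2D$.

By mass transport and item 5, $\mathbb E[m_i\,P_ir_j]=\mathbb E[r_j\,P_im_i]=O(\sqrt D)$. Hence
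$$\mathbb E\big[\sqrt{m_im_j}\,\mathbf 1_{\mathcal E_1}\big]\le(\mathbb E\,m_j)^{1/2}\big(D^{-3/4}\,\mathbb E[m_i\,P_ir_j]\big)^{1/2}=O(D^{-1/8}).$$
The event $\mathcal E_2$ is symmetric. By item 3, $\mathcal E_3$ contributes $O\big(\sqrt{D\Pr[\mathcal E_3]}\big)=o(1)$. ∎

The next lemma handles the rare influential neighbors. We write $\iota=\sqrt{-1}$.

**Lemma 5.4.** *Let $s$ be a field with $\|s\|_2\le1$ and $\Pr[s_o\ne0]\to0$, and let $Y=I(U_is)_o$. For all fixed real $a,b$,*
$$\mathbb E\,e^{\iota(aZ+bY)}=e^{-a^2\sigma^2/2}\,\mathbb E\,e^{\iota bY}+o(1).$$

*Proof.* Hölder's inequality gives $\|s\|_1\le\|s\|_{4/3}\to0$. Put
$$Y'=D^{-1/2}\sum_{u\in N_i(o)}I(s)_u.$$
Then $Y'-Y=I(U_i^*s)_o$, which tends to zero in $L^1$ by item 3 and BDG. It suffices to prove the claim for $Y'$.

Let $\Theta_u=\exp(\iota b\,I(s)_u/\sqrt D)$, and write $\Theta=\mathbb E\Theta+I(\vartheta)$ with a complex field $\vartheta$. Put $\zeta=\sqrt D\,|\vartheta|$. Since $|\Theta_u-1|\le|b\,I(s)_u|/\sqrt D$, BDG gives $\|\zeta\|_2=O(1)$ and $\|\zeta\|_{4/3}\to0$.

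*Step 1: the cross-variations vanish.* With $u,u'$ ranging over $N_i(o)$, define
$$R=\sum_{u\ne u'}\big\langle|\vartheta_u|,|\vartheta_{u'}|\big\rangle+\sum_u\big\langle|\vartheta_u|,|h_o|\big\rangle.$$
We claim that $R\to0$ in probability. Let $\alpha=(U_i\zeta)_o$ and $\alpha^*=(U_i^*\zeta)_o$. Then $\sum_u|\vartheta_u|=\alpha+\alpha^*$, and $\|\alpha\|^2\le\sum_u\|\vartheta_u\|^2$ by item 2. Thus
$$R\le\|\alpha^*\|\big(2\|\alpha\|+\|\alpha^*\|+\|h_o\|\big)+\langle\alpha,|h_o|\rangle.$$
By item 3, $\mathbb E\|\alpha^*\|\le\|\zeta\|_1\to0$. The factor in parentheses is bounded in $L^2$, so the first term tends to zero in probability. For the second term, adjointness and Hölder's inequality give
$$\mathbb E\langle\alpha,|h_o|\rangle\le\frac1k\sum_j\mathbb E\big\langle\zeta,\,U_i^*U_j|\xi|\big\rangle\le\|\zeta\|_{4/3}\max_j\big\|U_i^*U_j|\xi|\big\|_4.$$
The maximum is $O(1)$. For $j=i$, property (b) gives $U_i^*U_i|\xi|\le|\xi|$ entrywise. For $j\ne i$, items 1 and 2 give $\big\|U_i^*U_j|\xi|\big\|^2\le P_jm_i$, and item 5 applies. This proves the claim.

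*Step 2: an approximate martingale.* Let $Z_t$ and $\Theta_u(t)$ be the conditional expectations of $Z$ and $\Theta_u$ given all motions up to time $t$. Let $\langle Z\rangle_t$ be the quadratic variation of $Z_t$, and consider
$$L_t=\exp\Big(\iota aZ_t+\frac{a^2}2\langle Z\rangle_t\Big)\prod_{u\in N_i(o)}\Theta_u(t).$$
Each factor is a continuous local martingale, and $|\Theta_u(t)|\le1$.

Let $\tau$ be the first time at which $\langle Z\rangle_t$ reaches $2$ or the time integral defining $R$ reaches $1$, with $\tau=1$ if neither happens. Up to time $\tau$, we have $|L_t|\le e^{a^2}$. By Itô's product rule, the drift of $L$ consists of the cross-variations of pairs of factors, so its total variation up to $\tau$ is $O(\min\{R,1\})$. Hence $\mathbb EL_\tau=L_0+o(1)$.

By Step 1 and Lemma 5.3, $\Pr[\tau=1]\to1$ and $\langle Z\rangle_1-\sigma^2\to0$ in probability. It follows that
$$e^{a^2\sigma^2/2}\,\mathbb E\,e^{\iota(aZ+bY')}=L_0+o(1).$$
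The constant $L_0$ does not depend on $a$. Comparing with $a=0$ proves the lemma. ∎

**Theorem 5.5.** *Fix $k$ and let $D\to\infty$. Every local family $f$ with values in $\{\pm1\}$ cuts a uniformly chosen edge at $o$ with probability at most*
$$\frac12+\Big(\frac2\pi+\frac1{2k}+o(1)\Big)\frac1{\sqrt D}.$$

*Proof.* By (5), we must bound $|\mathbb E[fZ]|$. For $i\ne j$, item 1 gives $\mathbb E\langle U_i\xi,U_j\xi\rangle=\mathbb E\langle U_j^*\xi,U_i^*\xi\rangle$. Choose $i$ to maximize $\|U_i^*\xi\|_2$. Expanding $\|h\|_2^2$ yields
$$\sigma^2\le\frac1k+\|U_i^*\xi\|_2^2.$$

Split $U_i^*\xi=g+s$ in time. The field $g_v$ is the part up to the moment when the accumulated norm of $(U_i^*\xi)_v$ reaches $D^{1/8}$, and $s_v$ is the rest. Both are predictable, and their supports are disjoint. Moreover, $\|g_v\|\le D^{1/8}$ and $\Pr[s_o\ne0]\le D^{-1/4}$.

By item 5, $U_ig$ is steady. Using $|f|\le1$ and (3),
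$$\|g\|_2^2=\mathbb E\langle U_i^*\xi,g\rangle=\mathbb E[f\,I(U_ig)]\le\kappa\|g\|_2+o(1).$$
Thus $\|g\|_2\le\kappa+o(1)$.

Put $y=\|s\|_2$ and $Y=I(U_is)_o$. The same identity gives $\mathbb E[fY]=y^2$, and item 4 gives $\mathbb EY^2\le y^2$.

It suffices to consider subsequences along which $i$ is constant, the numbers $\sigma$, $y$ and $\mathbb E[fZ]$ converge, and $Y$ converges in law. We use the same symbols for the limits, and may assume $\sigma>0$. So far we have
$$\sigma\le\sqrt{\kappa^2+y^2+1/k}\le\kappa+\frac{y^2}{2\kappa}+\frac1{2k\kappa}.\tag{7}$$

By Lemma 5.4, the pair $(Z/\sigma,Y)$ converges in law to $(N,Y)$, where $N$ is a standard Gaussian independent of $Y$. The function $c\mapsto\mathbb E|N+c|$ is even, equals $\kappa$ at zero, and has second derivative at most $\kappa$. Hence $\mathbb E|N+c|\le\kappa(1+c^2/2)$.

Test $f$ against $\pm Z/\sigma+Y/\kappa$, choosing the sign of $\mathbb E[fZ]$. These variables are bounded in $L^2$, so their first absolute moments converge. In the limit,
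$$\frac{|\mathbb E[fZ]|}\sigma+\frac{y^2}\kappa\le\mathbb E\Big|N+\frac Y\kappa\Big|\le\kappa+\frac{y^2}{2\kappa}.$$
Combining this with (7) gives
$$|\mathbb E[fZ]|\le\Big(\kappa-\frac{y^2}{2\kappa}\Big)\Big(\kappa+\frac{y^2}{2\kappa}+\frac1{2k\kappa}\Big)\le\kappa^2+\frac1{2k}.\qquad∎$$

### 5.3 From Products of Trees to Finite Graphs

Although $\Gamma$ has degree $kD$, its balls of radius $T$ have at most $(T+1)^kD^T$ vertices. The additional trees thus cost only a polynomial factor in $T$, which disappears when we take the $T$-th root.

**Theorem 5.6.** *Let $T\to\infty$ and $T=o(\log n)$. For $T$-round LOCAL algorithms, each of the following equals $\frac12+\big(\frac2\pi+o(1)\big)n^{-1/(2T)}$:*

1. *the best per-edge guarantee on $n$-vertex bipartite graphs;*
2. *the best ratio on finite bipartite graphs, of any size, whose balls of radius $T$ have at most $n$ vertices.*

*Proof.* Lemma 5.1 gives both guarantees, since $\theta=(1-o(1))\,n^{-1/(2T)}\to0$.

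For the lower bounds, fix $k$ and set
$$D=\Big\lfloor\Big(\frac n{4(T+1)^k}\Big)^{1/T}\Big\rfloor=(1-o(1))\,n^{1/T}\to\infty.$$
Running a $T$-round algorithm on $\Gamma$ with random labels gives a local family. As $\Gamma$ is edge-transitive, Theorem 5.5 bounds the probability of cutting any given edge. It remains to reproduce the views from an edge of $\Gamma$ in a legal input.

For part 1, take the subgraph induced by $B_T(u)\cup B_T(v)$ for an edge $uv$. Add $kD$ new vertices to each side, and use edges to them to restore the degree of every old vertex to $kD$. Only vertices at distance at least $T$ from both $u$ and $v$ receive new edges, so the views of $u$ and $v$ do not change. The resulting graph is bipartite and has at most $2(T+1)^kD^T+2kD\le n$ vertices.

For part 2, take the $k$-th Cartesian power of a finite $D$-regular bipartite graph of girth greater than $2T+3$. Its balls have at most $n$ vertices, and the views from each of its edges agree with those in $\Gamma$.

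In both cases, identifier collisions cost at most $1/D$. The advantage is therefore at most $\big(\frac2\pi+\frac1{2k}+o(1)\big)n^{-1/(2T)}$. Since $k$ is arbitrary, the theorem follows. ∎
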